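# A multi-scan algorithm for Baum-Welch training with near-optimal memory

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Miklós and Meyer showed that the expected counts needed for Baum-Welch training can be calculated by scanning the training sequence in one direction only. For a hidden Markov model with $M$ states and $N$ parameters, their algorithm divides the parameters among $p$ scans and uses $O(MN/p)$ memory. No scan uses what an earlier scan has found. We ask how much memory could be saved if it did.

**Methods and results:** The answer depends on the accuracy required. For exact counts nothing can be saved: on sequences of sufficiently large length $L$, every $p$-scan algorithm needs $\Omega(MN\log(L)/p)$ bits. For estimates with relative error $\varepsilon$, we give a randomised $p$-scan algorithm whose memory is $(MN^{1/p}+N)/\varepsilon^2$ up to logarithmic factors. The error may be measured in any weighted Euclidean norm, and no mixing or invertibility assumption is made. For fixed $\varepsilon$ we prove a lower bound that matches up to logarithmic factors. A simpler two-scan algorithm uses $O(M\sqrt N/\varepsilon+N)$ memory, independently of $L$.

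**Conclusions:** The trade-off of Miklós and Meyer is optimal for exact training. Once a small error is allowed, the number of scans needed to bring the memory close to the size of the model falls from about $M$ to $O(\log N)$.

## Background

Each iteration of Baum-Welch training calculates how often every transition and emission of a hidden Markov model (HMM) is expected to be used on the training data [1]. These counts depend on both ends of the sequence, and the usual algorithms therefore move back and forth along it. Checkpointing [2] requires $O(M\log L)$ working memory, but revisits short stretches of the sequence out of order. Running a recursion in reverse [3] avoids checkpoints, but requires an invertible transition matrix and can amplify rounding errors.

Miklós and Meyer [4] gave an algorithm that reads the sequence from left to right only. It can thus be applied to data that are streamed from external storage or decompressed on the fly. Recursions of this kind are also known in filtering theory [5]. They have since been used for online estimation [6] and for Viterbi and stochastic expectation maximisation training [7]. Their price is a table with one entry for each state and each parameter. For a fully connected model, this table has about $M^3$ entries. It can be divided among $p$ independent scans, each of which holds $MN/p$ entries.

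This division looks wasteful. The table is large because a scan does not know which states the rest of the sequence will favour, and a second scan could have learned something about this from the first. We therefore ask: *what is the least memory with which $p$ left-to-right scans can perform one Baum-Welch iteration?*

The closest earlier result that we know concerns graph streams. Chen et al. [8] sample a random walk of length $\ell$ in a directed graph with $n$ vertices using two passes and about $n\sqrt\ell$ memory. They also prove a lower bound of about $n\ell^{1/p}$ for any constant number $p$ of passes. Their algorithm stores samples for every vertex, which in our setting would mean all $LM$ cells of the dynamic programming matrix. We adapt their hard instance for one of our lower bounds. Our main contribution is an algorithm that attains the exponent $1/p$ for Baum-Welch training with any number of scans.

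## Methods and results

### Baum-Welch training

Consider an HMM with $M$ states, of which only *Start* and *End* are silent. It has transition probabilities $T_{i,j}$ and emission probabilities $E_j(\cdot)$, and no state is connected to more than $T_{max}$ states. We call the non-zero probabilities *parameters* and number them $q=1,\dots,N$, where $N\ge M$. Let $X=(x_1,\dots,x_L)$ be a sequence with $P(X)>0$.

Let $c(q)$ be the expected number of times that parameter $q$ is used, given $X$. The Baum-Welch update normalises these counts within each state, possibly after adding pseudo-counts. Our task is therefore to calculate the vector $c\in\mathbb R^N$.

We write $|z|$ for the sum of the absolute entries of a vector $z$ and $\|z\|$ for its Euclidean norm. We put $\bar z=z/|z|$ and denote unit vectors by $\mathbf 1_q$. As in [4], the memory of an algorithm is the number of values it stores, not counting the model and the sequence. The notation $\tilde O$ hides polylogarithmic factors in $L$, $N$ and the accuracy parameters.

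#### Baum-Welch training using independent scans

Let $f(k,j)$ be the forward probability of state $j$ at position $k$. Let $g(k,j)\in\mathbb R^N$ be the sum, over the same state paths, of the probability of the path times its vector of counts. Initially $f(0,\textit{Start})=1$ and all other values are zero. In vector form, the algorithm of [4] reads

$$
\begin{aligned}
f(k,j)&=\sum_i f(k-1,i)\,T_{i,j}E_j(x_k),\\
g(k,j)&=\sum_i T_{i,j}E_j(x_k)\big[g(k-1,i)+f(k-1,i)\mathbf 1_{i\to j}\big]+f(k,j)\mathbf 1_{j,x_k},\\
c&=\frac1{P(X)}\sum_i T_{i,\textit{End}}\big[g(L,i)+f(L,i)\mathbf 1_{i\to \textit{End}}\big].
\end{aligned}
\tag{1}
$$

The coordinates do not interact, so each of $p$ scans can treat $\lceil N/p\rceil$ of them.

If terms are added one at a time, Equation 1 becomes a series of *steps* $v=1,\dots,G$, where $G=O(LMT_{max})$. Step $v$ defines a non-negative vector $g_v$ in one of two ways:

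- in an *input step*, $g_v$ is a non-negative multiple of a unit vector;
- in a *sum step*, $g_v=\alpha g_u+\beta g_{u'}$ for earlier steps $u,u'$ and coefficients $\alpha,\beta\ge0$.

The last vector is $g_G=c$. A scan can generate the steps and their coefficients from the forward probabilities in $O(M)$ memory. At any time, only $O(M)$ earlier steps are *active*, i.e. still needed.

Our algorithms use only these properties. Given weights $w(q)\ge0$, we may therefore replace each $\mathbf 1_q$ by $w(q)\mathbf 1_q$. **Theorems 1 and 2 thus also hold with the entrywise product $wc$ in place of $c$.** Several training sequences can be treated by adding their final vectors in further sum steps.

#### Baum-Welch training using two scans

The first new algorithm keeps at most $r$ entries of each vector, using the rule of Misra and Gries [9] in its mergeable form [10]. Whatever this rule discards is spread over more than $r$ parameters. One sampled piece of discarded material is therefore as informative as $r$ sampled counts. The first scan chooses such pieces, and the second scan retrieves them. Summing large terms exactly and sampling the remainder is a familiar way to reduce variance, see e.g. [11].

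**Theorem 1:** For integers $r,m\ge1$, the following algorithm uses two scans, $O(M(r+m)+N)$ memory and $O(G(r+m)+N)$ time. It returns an unbiased estimate $\hat c\ge0$ with

$$\operatorname{Var}\hat c(q)\le \frac{c(q)\,|c|}{rm}\qquad\text{for every }q.$$

In particular, $r=m=\lceil\sqrt N/\varepsilon\rceil$ gives $\mathbb E\|\hat c-c\|^2\le\varepsilon^2\|c\|^2$ and $\mathbb E|\hat c-c|\le\varepsilon|c|$.

For each active step $v$, we store a sparse vector $h_v$, a number $D_v$ and, if $D_v>0$, pointers $\pi_v^1,\dots,\pi_v^m$ to steps.

*First scan.* In an input step, set $h_v=g_v$ and $D_v=0$. In a sum step, let $\lambda$ be the $(r+1)$th largest entry of $s_v=\alpha h_u+\beta h_{u'}$, or zero if $s_v$ has at most $r$ non-zero entries. Set

$$a_v(q)=\min\{s_v(q),\lambda\},\qquad h_v=s_v-a_v,\qquad D_v=|a_v|+\alpha D_u+\beta D_{u'}.$$

Independently for each $i$, set $\pi_v^i$ to $v$, $\pi_u^i$ or $\pi_{u'}^i$, with probabilities proportional to the three terms of $D_v$.

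*Second scan.* Recalculate the vectors $h_v$ and $a_v$, which are not random, and accumulate

$$\hat c=h_G+\frac{D_G}{m}\sum_{i=1}^m\bar a_{\pi_G^i}.\tag{2}$$

**Proof:**

(1) At most $r$ entries of $s_v$ exceed $\lambda$, so $h_v$ has at most $r$ non-zero entries. Each step takes $O(r+m)$ time using sorted lists and linear-time selection. This gives the memory and time bounds.

(2) We have $g_v=h_v+D_v\,\mathbb E\,\bar a_{\pi_v^i}$, where the last term is zero if $D_v=0$. This is clear for input steps. For sum steps, it follows by induction from $\alpha h_u+\beta h_{u'}=h_v+a_v$ and the choice of $\pi^i_v$. Hence $\hat c$ is unbiased and $D_G\le|c|$.

(3) If $a_v\ne0$, its largest entry occurs at least $r+1$ times, so $\bar a_v(q)\le1/r$. Coordinate $q$ of Equation 2 is thus a constant plus $m$ independent terms in $[0,|c|/(rm)]$ whose means add up to at most $c(q)$. This gives the variance bound. The last two claims follow from $|c|^2\le N\|c\|^2$ and $\sum_q\sqrt{c(q)}\le\sqrt{N|c|}$. $\Box$

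By adjusting the weights between scans, we can make the estimate accurate even for rarely used parameters.

**Corollary 1:** Suppose that a pseudo-count $\psi\in(0,1]$ is added to each count, and let $\varepsilon\le1/2$. With probability at least $1-\delta$, *every* updated probability can be calculated to within a factor $1+\varepsilon$, using $O(\log(L/\psi))$ scans and $\tilde O(M\sqrt N/\varepsilon+N)$ memory.

**Proof:** We maintain bounds $U(q)\ge c(q)+\psi$, starting from $U(q)=2L+2$. In each round we apply Theorem 1 with $w=1/U$, so that $w(q)c(q)\le1$ and $|wc|\le N$, and divide the result by $w$. Let $\eta=\varepsilon/4$. By part (3) above and Bernstein's inequality,

$$\Pr\big[\,|\hat c(q)-c(q)|>\eta U(q)\,\big]\le2\exp\!\big(-\eta^2rm/(3N)\big).$$

With $r=m=\tilde O(\sqrt N/\varepsilon)$, none of these events occurs in any round, except with probability $\delta$. The new bound $U'=\hat c+\psi+\eta U$ then satisfies

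$$c+\psi\le U'\le c+\psi+\tfrac\varepsilon2\,U.$$

After $O(\log(L/\psi))$ rounds we have $U\le2(c+\psi)$, and one more round gives $U\le(1+\varepsilon)(c+\psi)$. Normalising $U$ proves the claim. $\Box$

#### Baum-Welch training using p scans

The pointers above follow random walks backwards through the steps, as in the sampling of non-negative matrix products [12]. One pointer per active step provides a walk from *every* starting point, so it is tempting to let many samples share it. The obstacle is that two such walks coincide once they have met.

We overcome this with two observations:

- The calculation can be divided into levels, such that all vectors on one level are about equally concentrated.
- If two walks are likely to meet at a concentrated vector, the distributions that they sample already overlap. The covariance caused by the meeting can be bounded by this overlap.

The levels resemble the hierarchy of buffers in multi-pass selection [13], but here a vector moves up when it has become sufficiently spread out.

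**Theorem 2:** Let $J=\lceil\log_8N\rceil$, $1\le p\le J$ and $\varepsilon,\delta\in(0,1)$. The following algorithm uses $p$ scans,

$$O\!\Big(\frac{(MN^{1/p}+N)\log N}{\varepsilon^2}+N\log^2N\,\log\frac{LN}{\delta}\Big)$$

memory and $\tilde O\big((LMT_{max}N^{1/p}+N)/\varepsilon^2\big)$ time. With probability at least $1-\delta$, its initialisation is such that the estimate satisfies

$$\mathbb E\,\hat c=c,\qquad \mathbb E\|\hat c-c\|^2\le\varepsilon^2\|c\|^2 .$$

*Initialisation.* Put $\theta_j=8^{-j}$ and

$$K=6\cdot8^{\lceil J/p\rceil},\qquad m=\lceil8pK/\varepsilon^2\rceil,\qquad n=\lceil8pN/\varepsilon^2\rceil .$$

Draw $d\times N$ matrices $R_1,\dots,R_{J-1}$ with independent uniform entries $\pm1/\sqrt d$, where $d$ is a sufficiently large multiple of $\log(LN/\delta)$. All scans use the same matrices.

*Recursion.* Put $s_v^0=a_v^0=g_v$ in an input step and $s_v^0=a_v^0=0$ in a sum step. For the levels $j=1,\dots,J$ in turn, define

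$$s_v^j=\alpha h_u^j+\beta h_{u'}^j+a_v^{j-1},\tag{3}$$

where the first two terms are absent in an input step, and

$$
(h_v^j,a_v^j)=
\begin{cases}
(0,\,s_v^j)&\text{if } j<J,\ s_v^j\neq0\text{ and }\|R_j\bar s_v^j\|^2\le\tfrac34\theta_j,\\
(s_v^j,\,0)&\text{otherwise.}
\end{cases}
$$

We say that $s_v^j$ is *passed on* in the first case and *kept* in the second. Summing Equation 3 over $j$ shows by induction that $g_v=\sum_{j=1}^Jh_v^j$.

The vectors themselves are not stored. For each active step $v$ and each level $j$, we store only $|h_v^j|$ and the products $R_1h_v^j,\dots,R_{J-1}h_v^j$. These obey the same linear recursion and determine all decisions, which are identical in every scan.

*Random maps.* A *node* is a pair $\nu=(v,j)$ with $s_v^j\ne0$. Its level is $j$ and its distribution is $\mu_\nu=\bar s_v^j$. We order the nodes lexicographically. For $j\ge1$, Equation 3 expresses $\mu_\nu$ as a convex combination of the distributions of at most three earlier nodes, $(u,j)$, $(u',j)$ and $(v,j-1)$. The coefficients are proportional to $\alpha|h_u^j|$, $\beta|h_{u'}^j|$ and $|a_v^{j-1}|$.

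A *random map $\Phi$ from level $j$ to level $i\le j$* is defined as follows. Each node on the levels $i+1,\dots,j$ independently chooses one of these earlier nodes, with the coefficients as probabilities. For a node $\nu$ on these levels, $\Phi(\nu)$ is the first node of level $i$ reached by following the choices. Nodes of level at most $i$ are left fixed. By construction,

$$\mathbb E\,\mu_{\Phi(\nu)}=\mu_\nu.$$

A scan maintains $\Phi$ on the active steps by copying one pointer per node. A pointer to a node of level 0 also records the parameter $q$ for which $\mu_\nu=\mathbf 1_q$.

*Scans.* Let $j_t=\max\{J-t\lceil J/p\rceil,0\}$ for $t=0,\dots,p$. Scan $t$ maintains $m$ new independent random maps from level $j_{t-1}$ to level $j_t$, and uses them to update a list of $n$ nodes. When the scan reaches a node on the list, each occurrence of that node independently picks one of the $m$ maps uniformly and is replaced by its image.

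The list is created at the last step of the first scan, immediately before its first update. Each entry is independently set to $(G,j)$ with probability $|h_G^j|/|c|$.

*Termination.* After scan $p$, all entries have level 0. Return $\hat c(q)=|c|\,n_q/n$, where $n_q$ is the number of entries that belong to parameter $q$, and $|c|=\sum_j|h_G^j|$.

**Proof:**

(1) *Memory and time.* We have $K\le384N^{1/p}$ and $p\lceil J/p\rceil\le2J$. Each active step therefore holds $m\lceil J/p\rceil=O(JN^{1/p}/\varepsilon^2)$ pointers and $O(J^2d)$ other values. The time per step is proportional to these amounts. The matrices take $O(NJd)$ memory. The list takes $O(n)$ memory and is sorted between scans. As $M\le N$, the stated bounds follow.

(2) *Concentration on each level.* We show that, with probability at least $1-\delta$, all non-zero vectors $s_v^j$ and $a_v^j$ satisfy

$$\|\bar s_v^j\|^2\ge\theta_j/6,\qquad \|\bar a_v^j\|^2\le\theta_j.\tag{4}$$

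We use the Johnson-Lindenstrauss lemma in the form of [14]. For a fixed vector $z$ and $0<\eta<1$,

$$\Pr\big[\,\big|\|R_jz\|^2-\|z\|^2\big|>\eta\|z\|^2\,\big]\le2e^{-d\eta^2/12}.$$

Equation 4 holds on level 0, where all normalised vectors are unit vectors. Suppose that it holds on level $j-1$, and first let $j<J$. The vectors $\bar a_v^{j-1}$ depend only on $R_1,\dots,R_{j-1}$. We apply the lemma with $\eta=1/64$ to their at most $2G^2$ sums and differences. Except with probability $\delta/J$, any two of them, $z$ and $z'$, equal or not, then satisfy

$$\big|\langle R_jz,R_jz'\rangle-\langle z,z'\rangle\big|\le\tfrac\eta2\big(\|z\|^2+\|z'\|^2\big)\le\theta_j/8 .$$

By bilinearity, $\big|\|R_jz\|^2-\|z\|^2\big|\le\theta_j/8$ holds simultaneously for *all* convex combinations $z$ of these vectors. This includes every $\bar s_v^j$, even though its coefficients depend on $R_j$.

A normalised vector on level $j$ thus has squared norm at most $\theta_j$ if it is passed on, and at least $\theta_j/2$ if it is kept. The same is true for $j=J$, because nothing is passed on and every distribution has squared norm at least $1/N\ge\theta_J$.

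Finally, a non-zero $a_v^{j-1}$ equals $s_v^{j-1}$, so $\|\bar a_v^{j-1}\|^2\ge\theta_{j-1}/6\ge\theta_j/2$. The three non-negative terms $z_1,z_2,z_3$ of Equation 3 therefore satisfy

$$\|z_1+z_2+z_3\|^2\ge\sum_i\|z_i\|^2\ge\frac{\theta_j}2\sum_i|z_i|^2\ge\frac{\theta_j}6\,|z_1+z_2+z_3|^2 .$$

This completes the induction. From now on, we fix matrices for which Equation 4 holds.

(3) *Sharing a map.* Let $\Phi$ be a random map from level $j$ to level $i$, and let $\nu,\nu'$ be nodes of level at most $j$. We claim that

$$\mathbb E\,\langle\mu_{\Phi(\nu)},\mu_{\Phi(\nu')}\rangle\le6\cdot8^{j-i}\,\langle\mu_\nu,\mu_{\nu'}\rangle .\tag{5}$$

Place tokens on $\nu$ and $\nu'$, and call a token *finished* if its level is at most $i$. Stop if both tokens are finished or if they occupy the same node. Otherwise, take the latest node that carries an unfinished token, reveal its choice, move that token, and repeat.

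The revealed nodes strictly decrease in our order, so each choice is independent of those revealed before. The inner product of the distributions at the two tokens is therefore a martingale. Its value $Y$ at the bounded stopping time satisfies $\mathbb EY=\langle\mu_\nu,\mu_{\nu'}\rangle$. There are two cases.

(i) Both tokens are finished. Then $\langle\mu_{\Phi(\nu)},\mu_{\Phi(\nu')}\rangle=Y$.

(ii) They occupy the same node, of a level between $i+1$ and $j$. Then $Y\ge\theta_j/6$ by Equation 4. The tokens have the same image, and a walk can enter level $i$ only through a non-zero term $a_v^i$. Hence $\langle\mu_{\Phi(\nu)},\mu_{\Phi(\nu')}\rangle\le\theta_i\le6\cdot8^{j-i}\,Y$.

As $Y\ge0$, taking expectations proves Equation 5.

(4) *The total error.* Let $Z_0$ be the average of $\mu_\nu$ over the initial list, and let $Z_t$ be this average after scan $t$. Then $\mathbb EZ_0=\bar c$, each scan preserves the expectation, and $\hat c=|c|Z_p$. Thus $\hat c$ is unbiased.

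Condition on the list before its update in scan $t$, and expand $\|Z_t\|^2$ as a sum over pairs of entries. The diagonal terms contribute at most $1/n$. If two different entries pick different maps, the expectation of their inner product is unchanged. They pick the same map with probability $1/m$, and then Equation 5 applies. Since all inner products are non-negative and $\|Z_{t-1}\|^2\ge1/N$,

$$\mathbb E\big[\|Z_t\|^2\mid\text{list}\big]\le\Big(1+\frac Km\Big)\|Z_{t-1}\|^2+\frac1n\le\Big(1+\frac{\varepsilon^2}{4p}\Big)\|Z_{t-1}\|^2 .$$

Likewise $\mathbb E\|Z_0\|^2\le\|\bar c\|^2+1/n\le(1+\varepsilon^2/(4p))\|\bar c\|^2$. It follows that

$$\mathbb E\|Z_p-\bar c\|^2\le\Big[\Big(1+\frac{\varepsilon^2}{4p}\Big)^{p+1}-1\Big]\|\bar c\|^2\le\varepsilon^2\|\bar c\|^2 .\qquad\Box$$

The Euclidean norm emphasises large counts. A few repetitions also control the total absolute error.

**Corollary 2:** With $O(\log^2N)$ scans and $\tilde O(N/\varepsilon^2)$ memory, one can find $\hat c$ such that $|\hat c-c|\le\varepsilon|c|$ with probability at least $3/4$.

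**Proof:** Scale $c$ so that $|c|=1$, and put $Q=\lceil\log_4N\rceil$ and $\eta=\varepsilon/(8Q)$. In round $i=1,\dots,Q$, let $z$ be the restriction of $c$ to the parameters that are not yet settled. Theorem 2 with $p=J$, together with Markov's inequality, gives an estimate with $\|\hat z-z\|\le\eta\|z\|$, except with probability $1/(4Q)$. We settle the $k=4^{i+1}$ remaining parameters with the largest estimates, or all of them if fewer remain.

We claim that $\|z\|\le2^{1-i}$ in round $i$, which is clear for $i=1$. Deleting the $k$ largest entries of $z$ leaves entries of size at most $1/k$, and hence a norm of at most $k^{-1/2}$. Deleting the $k$ largest entries of $\hat z$ therefore leaves a norm of at most $k^{-1/2}+\eta\|z\|$. The next $z$ thus has norm at most $k^{-1/2}+2\eta\|z\|\le2^{-i}$, as claimed.

The parameters settled in round $i$ have total error at most $\sqrt k\,\eta\|z\|\le4\eta$. All parameters are settled after $Q$ rounds. $\Box$

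#### Numerical precision

The lower bounds below count bits, so we note that Equation 1 and Theorem 2 do not require exact arithmetic. Suppose that the probabilities and weights are given as $b$-bit floating-point numbers, and that we calculate with $b$-bit mantissas and $O(b+\log L)$-bit exponents.

Equation 1 and the sums $|h_v^j|$ involve no subtraction, so they have relative error $O(GJ2^{-b})$. Each entry of $R_ih_v^j$ has absolute error $O(GJ2^{-b})\,|h_v^j|$. Rounding is the same in every scan, and part (2) of the proof leaves a margin of $\theta_j/8$ in each decision. A suitable $b=O(\log(LN/(\varepsilon\delta)))$ therefore preserves Equation 4, and changes the joint distribution of all random choices by at most $\delta$ in total variation. Similarly, $b=O(\log(LN))$ suffices to obtain all counts from Equation 1 with error below $1/2$.

### Lower bounds for uni-directional training

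We now consider arbitrary algorithms that make $p$ left-to-right scans with $S$ bits of memory. We grant them unlimited time and free access to the model, the current position, the number of the scan and a random string. The answer may be any function of the random string and the memory contents at the ends of the $p$ scans. Results that are written out after a scan, as in [4], are thus not charged to later scans.

#### A model that executes its input sequence

Let $M\le N\le M^2$, with $M$ sufficiently large, and let $k$ be the smallest even integer with $k^2\ge N$. We first define a non-deterministic automaton. Its states are the *registers* $1,\dots,2M+1$ and the auxiliary states $U_1,\dots,U_k,V_1,\dots,V_k$. It has six letters:

| Letter | Moves |
|---|---|
| `r` | each register moves to the next one, cyclically |
| `s` | $1\to2$ and $2\to1$ |
| `a` | $1\to1$ and $1\to2$ |
| `d` | register 1 has no move |
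| `#` | $1\to U_1$, $\;U_i\to V_j$ for all $i,j$, and $V_1\to1$ |
| `o` | $U_i\to U_{i+1}$ for $i<k$, and $V_j\to V_{j-1}$ for $j>1$ |

A register whose moves are not specified stays where it is. An auxiliary state whose moves are not specified has none.

The HMM has one state $(z,\ell)$ for each automaton state $z$ and letter $\ell$, and this state always emits $\ell$. There is a transition $(z,\ell)\to(z',\ell')$ whenever the automaton can move from $z$ to $z'$ on $\ell'$. *Start* has the moves of register 1, and the states $(1,\ell)$ have a transition to *End*. All these transitions receive the same small probability. The remaining probability goes to an extra state, which emits a seventh letter and leads to *End*.

This model, $\mathcal H_{M,N}$, has $\Theta(M)$ states and $\Theta(N)$ parameters. Given a sequence over the six letters, all runs of the automaton from register 1 to register 1 are equally likely.

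We think of a register as holding the paths that currently end in it. The word $\texttt{\#}\,\texttt o^{i-1}\,\texttt{\#}\,\texttt o^{j-1}\,\texttt{\#}$ returns each path in register 1 to that register in exactly one way, through $U_i\to V_j$. We call the HMM transition used for this move the *marker* $(i,j)$. We group the markers into pairs with the same $i$, which gives at least $N/2$ pairs.

The letters `r` and `s` generate all permutations of the registers. Words of length polynomial in $M$ can therefore empty any register, add a copy of its paths to another register, or send all its paths through a chosen marker. Between these operations the letter `o` has no effect, and we use it to pad words to a fixed length. Below, $C$ is a sufficiently large absolute constant.

#### Approximate counts

The next instance adapts the reversed tree of pointers in [8]. Its analysis follows the round-by-round method of Nisan and Wigderson [15].

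**Theorem 3:** Let $L\ge N^C$, and let $w$ be 1 on the markers of $\mathcal H_{M,N}$ and 0 elsewhere. Suppose that a $p$-scan algorithm achieves $\|w\hat c-wc\|\le\|wc\|/4$ with probability at least $3/4$ on every sequence of length $L$ with $P(X)>0$. Then

$$S=\Omega\big(MN^{1/p}/p^3+N/p\big).$$

**Proof:** We use a standard consequence of the subadditivity of entropy and Pinsker's inequality.

$(*)$ Suppose that a table has $n$ independent uniform entries, and that $\tau$ carries at most $I$ bits of information about it. Then the total variation distance of an entry from uniform, given $\tau$, is at most $\sqrt{I/(2n)}$ on average over $\tau$ and the entries.

(1) Say that a sequence *encodes* one bit in each of $n$ pairs if one marker in each of these pairs has a common count $\kappa>0$ and all other markers have count 0. Guess each bit by comparing the two estimates of its pair. A wrong guess contributes at least $\kappa^2/2$ to the squared error, whereas $\|wc\|^2=n\kappa^2$. A successful estimate thus gives at most $n/8$ wrong guesses. A randomly chosen bit is guessed correctly with probability at least $\frac34\cdot\frac78>\frac58$. For any distribution of inputs, we can fix the random string so that this remains true.

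A single path can encode $\lfloor N/2\rfloor$ independent random bits. The answer depends on only $pS$ bits, so $(*)$ gives $S=\Omega(N/p)$.

Put $r=\lfloor(N/2)^{1/p}\rfloor\ge N^{1/p}/4$. If $r^{p-1}>M$, then $Mr<N$ and the proof is complete. We may therefore assume that $r^{p-1}\le M$.

(2) Let $B_t=\lfloor M/r^t\rfloor$ for $0\le t<p$ and $B_p=2$, and write $[B]=\{1,\dots,B\}$. Choose $F_0\in[B_0]$ uniformly. For $t=1,\dots,p$, choose a table with independent uniform entries

$$F_t(y_1,\dots,y_t,v)\in[B_t],\qquad y_1,\dots,y_t\in[r],\quad v\in[B_{t-1}].$$

Each of these tables has $r^tB_{t-1}\ge Mr/2$ entries. An address $y\in[r]^p$ determines the values $v_0=F_0$ and $v_t=F_t(y_1,\dots,y_t,v_{t-1})$. We assign a different pair of markers to each address.

The sequence consists of pieces of fixed lengths for $F_p,F_{p-1},\dots,F_0$, in this order. One register holds the initial unmarked path, and two banks of $M$ registers are used alternately.

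- The piece for $F_p$ fills a register for each $(y_1,\dots,y_{p-1},v)$ with a copy of the unmarked path. For every $y_p$, it sends this path through marker $F_p(y,v)$ of the pair for $y$.
- The piece for $F_t$, $0<t<p$, empties a register of the other bank for each $(y_1,\dots,y_{t-1},v)$. For every $y_t$, it adds to this register the paths of register $(y_1,\dots,y_t,F_t(y_1,\dots,y_t,v))$.
- The piece for $F_0$ moves the paths of register $(v_0)$ to register 1 by a permutation.

Register 1 then holds $r^{p-1}$ paths. The sequence encodes the bit $v_p$ of every address, with $\kappa=r^{1-p}$.

(3) Call the memory contents at the end of a piece its *message*, and the series of all messages the *transcript*. A message depends only on the preceding message and the table of its piece. The inputs consistent with an initial part of the transcript therefore form a product set, whose factor for $F_t$ changes only at messages of $F_t$. In particular, the tables remain independent given such a part.

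For $1\le t\le p$, let $\tau_t$ be the transcript up to and including the message of $F_t$ in scan $t$. Let $\tau_{p+1}$ be the whole transcript. By the chain rule, only the messages of $F_t$ contribute information about $F_t$, so $\tau_t$ carries at most $pS$ bits about it. Because of the order of the pieces, $\tau_{t+1}$ contains no message of $F_t$ beyond those in $\tau_t$.

(4) Choose the address $y$ uniformly and independently. Let $\Delta_t$ be the expected total variation distance of $v_t$ from uniform, given $\tau_{t+1}$, $y$ and $F_0,\dots,F_{t-1}$. We have $\Delta_0=0$, since $\tau_1$ ends before $F_0$ is first read.

For $t\ge1$, this conditioning determines $v_{t-1}$. By (3), it leaves $F_t$ with the distribution that it has given $\tau_t$ alone. Hence

$$\Delta_t=\mathbb E\,D(\tau_t,y,v_{t-1}),$$

where $D(\tau_t,y,v)\in[0,1]$ is the distance of the entry $F_t(y_1,\dots,y_t,v)$ from uniform, given $\tau_t$. By the definition of $\Delta_{t-1}$, replacing $v_{t-1}$ by an independent uniform value changes this expectation by at most $\Delta_{t-1}$. Applying $(*)$ gives

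$$\Delta_t\le\Delta_{t-1}+\sqrt{pS/(Mr)} .$$

The guess for $v_p$ is correct with probability at most $\frac12+\Delta_p$. Part (1) therefore implies $p\sqrt{pS/(Mr)}>1/8$, i.e. $S>Mr/(64p^3)$. $\Box$

#### Exact counts

For exact counts, we add up so many independent instances that information carried between scans becomes useless. Sums of independent instances are also the basis of the streaming XOR lemma [16]. Here each instance by itself is easy for two scans, and we first reduce to a single scan by the classical device of fixing the memory contents between scans.

**Theorem 4:** Let $L\ge N^C$. Suppose that a $p$-scan algorithm for $\mathcal H_{M,N}$ returns all counts with error below $1/2$, with probability at least $3/4$, on every sequence of length $L$ with $P(X)>0$. Then

$$S=\Omega\big(MN\log(L)/p\big).$$

The same holds if it returns all updated probabilities, without pseudo-counts, with error below $1/(2L)$.

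**Proof:**

(1) Put $n=\lfloor N/2\rfloor$, $B=\lfloor\sqrt L\rfloor$, $H=n\log_2B$ and $Q=\lceil MH\rceil$. The sequence consists of $Q$ independent blocks. Each block has a piece for a uniform table $F\in\{0,\dots,B-1\}^{M\times n}$, followed by a piece for an independent uniform index $i^*\in[M]$.

A block begins with a single path, in register 1. The first piece places a copy of it in each of the registers $1,\dots,M$. For each pair $y\in[n]$, it sends the path in register $i$ through the first marker $F(i,y)$ times and through the second marker $B-F(i,y)$ times. The second piece moves the path in register $i^*$ to register 1 and empties all other registers. The total length is $N^{O(1)}\sqrt L\log L$, which can be padded to $L$.

Only one state path survives. Its counts are integers, and those of the first markers form the sum of the $Q$ selected rows. The two markers of a pair leave the same state, so the number of visits to that state is a known number, at most $L$, which does not depend on the tables or indices. Either kind of answer therefore determines the sum of the selected rows.

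(2) Assume that $pS\le MH/8$. Fix the random string so that the algorithm succeeds with probability at least $3/4$ on this distribution. Let $\sigma=(\sigma_1,\dots,\sigma_p)$ be any tuple of memory contents, and let $\sigma_0$ be the initial contents.

Consider the one-scan machine that runs the $p$ scans side by side, starting scan $t$ from $\sigma_{t-1}$. It has $pS$ bits of memory. By induction on $t$, it ends in state $\sigma$ exactly when the original algorithm ends its scans with $\sigma_1,\dots,\sigma_p$. In that case we say that $\sigma$ *occurs*.

Run this machine on the random sequence, and record all indices and its state after every piece. Given the record, the tables are independent. The distribution of each table is determined by the states immediately before and after its piece. Call a block *hidden* if, under this distribution, its selected row takes no value with probability greater than $1/2$.

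(3) Condition on all earlier blocks. The state after the next table carries at most $pS$ bits of information about that table. Its $M$ rows are independent with entropy $H$ each, and the index is independent of this state. The expected loss of entropy of the selected row is therefore at most $pS/M\le H/8$.

If the block is not hidden, the selected row has entropy at most $1+H/2$, which is a loss of at least $H/4$. By Markov's inequality, the block is hidden with conditional probability at least $1/2$. The probability that no block is hidden is thus at most $2^{-Q}$.

(4) Given a record with a hidden block, the selected rows are independent, so their sum takes no value with probability greater than $1/2$. The record determines whether $\sigma$ occurs, and $\sigma$ determines the answer. Hence

$$\Pr[\sigma\text{ occurs and the answer is correct}]\le\tfrac12\Pr[\sigma\text{ occurs}]+2^{-Q}.$$

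Summing over the $2^{pS}$ tuples bounds the probability of success by $\frac12+2^{pS-Q}<\frac34$, which is a contradiction. $\Box$

## Discussion and Conclusions

For $M\le N\le M^2$ and sufficiently long sequences, we have determined the worst-case memory of uni-directional Baum-Welch training:

| Accuracy | Number of scans | Memory in bits |
|---|---|---|
| every count to within $1/2$ | $1\le p\le N$ | $\Theta(MN\log(L)/p)$ |
| fixed relative error $\varepsilon\le1/4$ in a given weighted Euclidean norm | $1\le p\le\lceil\log_8N\rceil$ | $MN^{1/p}+N$, up to powers of $\log(LN)$ |

The first row is attained by the algorithm of Miklós and Meyer, whose independent scans thus lose only a constant factor. The second row shows that, for a single scan, their table is essentially unavoidable even for a rough estimate. The two problems separate at the second scan. With $O(\log N)$ scans, Theorem 2 uses memory close to the size of the model and also removes the factor $N$ from the time per sequence position.

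For example, a fully connected model with $1000$ states has about $10^6$ parameters, and the table of [4] has about $10^9$ entries. Theorem 1 with $\varepsilon=0.1$ replaces it by about $2\cdot10^7$ entries and pointers, and uses two scans. Dividing the exact table into parts of that size requires about fifty scans. For fully connected models, Corollary 1 moreover gives every updated probability to within a factor $1+\varepsilon$ in $\tilde O(N/\varepsilon)$ memory.

Both algorithms apply to any calculation that builds a vector by non-negative linear combinations, with $M$ replaced by the number of vectors that are active at once. This includes linear-chain conditional random fields, as well as pair-HMMs, for which this number is $O(LM)$.

The lower bounds concern sequential access and worst-case models, and Theorem 3 also uses a particular choice of weights. They do not apply when the sequence can be read in any order, as in checkpointing. We do not know whether the guarantee of Corollary 1, which covers every single parameter, can be achieved for sparse models with polylogarithmically many scans and the near-linear memory of Corollary 2.
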